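# Almost Perfect Monitoring in Constant Memory for Cascades of Boolean and Polynomial Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monitor with imprecise or missing readings must reason about all runs that agree with them. Kallwies, Leucker and Sánchez showed that this is possible in constant memory and without loss for Booleans and for linear algebra, but not for their combination. We show that an arbitrarily small relative loss removes this obstacle for a large class of specifications, which even admits nonlinear arithmetic. A Lola specification is a *cascade* if recursion among its real streams is linear with constant coefficients, and if its Boolean streams and assumptions compare only current inputs. Products and if-then-else on uncertain conditions may occur everywhere else. For every cascade and every ε > 0 we construct a deterministic monitor that stores a fixed number of reals. On every trace of bounded interval readings, it encloses the nonconvex set of possible stream values with an error of at most ε times the true spread of that set, in every direction and at all times. Boolean streams and linear equalities are monitored exactly. The theorem fails if ε = 0 or if either restriction on cascades is dropped. The memory constant is very large and does not count the bit length of numbers.

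## 1 Introduction

This paper concerns the memory that a runtime monitor needs when its inputs are uncertain. We work with Lola [1], in which output streams are defined by equations over input streams. A symbolic monitor [2] unfolds these equations, adds the readings and the assumptions, and deduces verdicts from the resulting formula. To run indefinitely it must keep its memory bounded.

Kallwies, Leucker and Sánchez [2] achieve this without loss for Boolean specifications and for linear equations. For the combination of Booleans and linear arithmetic they give a counterexample. They also give a sound method for the combination, which treats the two parts separately and has no bound on its loss. They ask which other theories and combinations can be monitored perfectly in memory independent of the trace length. We answer an approximate form of this question.

*Example 1.* The following specification accumulates the load caused by one user and charges for it at a varying price.

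$$
\begin{aligned}
acc &:= acc[-1|0] + ite(usr[now],\, ld[now],\, 0)\\
cost &:= cost[-1|0] + price[now] * acc[now]
\end{aligned}
$$

Let $ld$ be 4 and then 10, with both values of $usr$ missing. Then $acc\in\{0,4,10,14\}$, so $acc$ is certainly not between 6 and 8. No convex abstraction yields this verdict. An enclosure that errs by at most a tenth of the spread, here 1.4, still yields it.

After $t$ steps there can be $2^t$ values, and no monitor can keep them exactly in constant memory (Theorem 3). Rounding them to a bounded set at every step does not solve the problem, because the rounding errors accumulate. ∎

Our main result is that the accumulation can be avoided. The error can be kept below any fixed fraction of the *true* uncertainty, on all traces and forever. We assume nothing about stability, about the number of uncertain readings, or about their distribution.

Two observations drive the proof. First, the streams of a cascade have bounded degree in the inputs. As a result, approximating any number of disjoint parts of the trace costs only a constant times as much as approximating one. Second, each real coordinate can be traded for finitely many control states, at the price of a bounded number of nested approximations.

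**Related Work.** Abstract interpretation of uncertain streams is studied in [3], and is combined with anticipation in [4]. RLola [5] represents noise by slack variables and has exact constant-memory monitors for an affine fragment. Beyond that fragment, zonotopes of bounded order give sound monitors [6,7]. These enclosures are convex, and their precision is assessed experimentally. Their loss is a form of the wrapping effect [8]. We know of no earlier bounded-memory monitor that handles uncertain conditions and products with a relative error bound for all trace lengths.

The closest algorithmic precedent is the streaming computation of ε-kernels [9]. Chan [10] approximates the convex hull of a stream of points in constant space, and Lemma 4 adapts his technique of doubling and projecting. In our setting each reading transforms and multiplies all earlier points, and the set itself has to be kept. We also borrow bounded-depth factorization from Simon [11] and the merging of time intervals from smooth histograms [12]. Lemma 2 combines a known influence bound [13] with the classical logarithmic bound for triangular truncation [14].

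The contributions are: (1) almost perfect constant-memory monitors for all cascades under bounded readings (Theorem 1); (2) the underlying streaming algorithm for nondeterministic automata with unipotent affine updates (Theorem 2); (3) impossibility results for ε = 0 and for dropping either restriction on cascades (Theorem 3).

Proofs not given in the text are in the appendix.

## 2 Preliminaries

**Syntax.** We consider past-only Lola specifications with Boolean and real streams and without instantaneous cycles. The expression $s[-1|d]$ is the previous value of $s$, or $d$ at the first instant. Larger offsets are removed by introducing further streams. An *assumption* is a Boolean expression that is known to hold at every instant.

**Definition 1 (Cascade).** A specification with assumptions is a *cascade* if the following hold.

- **(C1)** All Boolean expressions are built from Boolean streams, at any past or present offset, and from comparisons between polynomials in the *current real inputs*.
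- **(C2)** The real output streams can be grouped into vectors $y_1,\dots,y_m$ with $y_i := A_i\,y_i[-1|d_i]+p_i$. Here $A_i$ is an arbitrary constant matrix. The expression $p_i$ is built with $+$, $*$ and $ite$ from constants, inputs and $y_1,\dots,y_{i-1}$, at any past or present offset.

Cascades include linear filters, whether stable or not, sliding sums, conditional counters, second moments, products of accumulators, and compositions of these. Their control part is an arbitrary finite automaton.

A verdict that compares real *outputs*, such as $acc\le 15$, is treated as a query about the current instant. With this convention, the sliding load example, the per-user load example and the mixed counterexample of [2] are all cascades. Assumptions that relate real values at different instants are not covered.

**Semantics.** A *reading* gives a bounded closed interval, possibly a point, for each real input, and one of $tt$, $ff$, $?$ for each Boolean input. A missing real value is read as its assumed range. No bound is required to hold uniformly over time.

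For a valuation $q$ of the Boolean streams, let $K_t(q)$ be the set of values of the real streams at time $t$, over all runs that satisfy the readings and assumptions up to $t$ and have valuation $q$ at $t$. These bounded sets express exactly what a monitor that never forgets knows about instant $t$.

**Monitors.** As in [2], a real number occupies one unit of memory. A *constant-memory* algorithm has a fixed number of real registers. Its update and output maps are fixed semialgebraic maps, that is, they are first-order definable in $(\mathbb R,+,*,<)$. This permits every definable operation on boundedly many numbers, including the choice of a point in a definable set [16]. A bounded number of such algorithms can run together as one.

**Approximation.** For a bounded set $K\subseteq\mathbb R^d$ and a linear functional $\theta$, put $h_K(\theta)=\sup\theta(K)$. Let $D(K)$ be the closure of $\operatorname{conv}K-\operatorname{conv}K$. The *spread* of $\theta$ on $K$ is

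$$h_{D(K)}(\theta)=\sup\theta(K)-\inf\theta(K).$$

A compact symmetric convex set $F$ defines a norm $\|\cdot\|_F$ on its span. We write

$$M\approx_\delta K\quad\text{if}\quad M\subseteq K+\delta D(K)\ \text{ and }\ K\subseteq M+\delta D(K).$$

In particular, $M$ is then empty exactly when $K$ is. We use four elementary facts.

- **(P1)** The relation $\approx_\delta$ is preserved by affine maps and by unions.
- **(P2)** If $M\approx_\delta K$ and $\delta\le\frac12$, then $(1-2\delta)D(K)\subseteq D(M)\subseteq(1+2\delta)D(K)$. Hence a chain of boundedly many approximations is as precise as desired if its links are precise enough.
- **(P3)** $K$ has a subset $M\approx_\delta K$ of at most $(1+2/\delta)^d$ points, namely a maximal $\delta$-separated subset for $\|\cdot\|_{D(K)}$.
- **(P4)** Every $d$-dimensional norm has functionals $\theta_1,\dots,\theta_d$ of dual norm 1 with $\|x\|\le\sum_i|\theta_i(x)|$ (Auerbach's lemma).

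## 3 A Framework for Almost Perfect Monitoring

### 3.1 Almost Perfect Monitors

**Definition 2 (ε-perfect monitor).** A monitor is *ε-perfect* if, for all readings and all $t$ and $q$, it outputs a description of a set $M_t(q)$ with

$$K_t(q)\ \subseteq\ M_t(q)\ \subseteq\ K_t(q)+\varepsilon D(K_t(q)).$$

The case $\varepsilon=0$ is perfect monitoring in the sense of [2].

**Theorem 1.** *For every cascade and every $\varepsilon>0$ there is an ε-perfect constant-memory monitor for bounded readings. Each $M_t(q)$ is a union of boundedly many polytopes with boundedly many vertices.*

The output is thus a formula of constant size over Booleans and linear arithmetic, even if the specification is nonlinear. Definition 2 gives the following guarantees.

- Every verdict deduced from the output is correct.
- The possible valuations of the Boolean streams are known exactly.
- Every valid linear equality between current stream values is deduced. So after a burst of missing values, a stream regains a definite value at the same instant as in the monitor that never forgets.
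- The bounds on any linear combination of streams are off by at most ε times its true spread.
- An arbitrary query is confirmed whenever it holds on the sets $K_t(q)+\varepsilon D(K_t(q))$.

Unlike a pruning strategy of [2], our monitor stores more than the formula it outputs. It keeps summaries of boundedly many parts of the trace.

### 3.2 Layered Systems

We prove Theorem 1 in a setting that is closed under the reductions we need. Fix finite-dimensional real spaces

$$V=V_1\supseteq V_2\supseteq\dots\supseteq V_{k+1}=0,\qquad V_2\subseteq W\subseteq V.$$

A *label* is a map $g(x)=x+Nx+b$, where $b\in W$ and $N$ is linear with $NV_i\subseteq V_{i+1}$ for all $i$. Labels form an affine space, and a group under composition. The *type* of this setting is

$$(k,r,r')=(k,\ \dim W/V_2,\ \dim V/W).$$

Types are ordered lexicographically.

**Definition 3 (Layered system).** A *system* has $n$ states and initial sets $T_0(q)\subseteq V$. At each time $t\ge1$ it receives a *layer*, which consists of label sets $S_t(p,q)$ and sets $T_t(q)\subseteq V$ of new points. All these sets have size at most a fixed bound. Put $X_0(q)=T_0(q)$ and

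$$X_t(q)=T_t(q)\ \cup\ \bigcup_p\{g(x): g\in S_t(p,q),\ x\in X_{t-1}(p)\}.$$

A *tracker* of precision $\delta$ is a constant-memory algorithm that reads the layers and outputs sets $M_t(q)\approx_\delta X_t(q)$ of bounded size. A class of systems is *trackable* if trackers exist for each choice of spaces, number of states, size bound and $\delta>0$.

A *path* starts with a point of some $T_s(p)$ and picks a state and a label in each later layer. Thus $X_t(q)$ is the set of values of the paths that end in $q$ at time $t$.

**Theorem 2.** *All layered systems are trackable.*

Theorem 1 follows by sampling each reading at boundedly many points and using monomials in the streams as coordinates.

For a time interval $I=(s,t]$, let $S_I(p,q)$ be the set of composed labels from $p$ at time $s$ to $q$ at time $t$. Let $T_I(q)$ be the set of values of the paths that start in $I$ and end in $q$ at time $t$. Together they form the *summary* of $I$.

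Tracking $T_I$ is an instance of Definition 3, and so is tracking $S_I$. To see this, let labels act by composition on the space $\widetilde V$ of all pairs $(N,b)$, starting from the identity. Put $\widetilde W=\widetilde V$ and

$$\widetilde V_i=\{(N,b): b\in V_i,\ NV_j\subseteq V_{j+i-1}\text{ for all }j\}\qquad(i\ge2).$$

The action is then by labels. Its type is $(k,r,0)$, which is no larger than the original type.

### 3.3 Two Consequences of Bounded Degree

The value of a path is *multi-affine* in its starting point and its labels, that is, affine in each of them separately. Its total degree is at most $k$, however long the path is. Indeed, modulo $V_{i+1}$ the degree is at most $i$, because $Nx \bmod V_{i+1}$ depends only on $x \bmod V_i$.

**Lemma 1.** *Let $f$ be multi-affine of total degree at most $k$, let $K_1,\dots,K_L$ be bounded sets, and put $K=f(K_1,\dots,K_L)$. If $z_i\in K_i$ and $z_i'-z_i\in\delta D(K_i)$ for all $i$, with $\delta\le1$, then*

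$$f(z')-f(z)\in C\delta\,D(K),$$

*where $C$ depends only on $k$.*

So we may cut time into any number of blocks and replace each block by a $\delta$-approximation of its summary. By Lemma 1, applied to each sequence of states at the block boundaries, the resulting sets are $C\delta$-approximations of the $X_t(q)$.

**Lemma 2.** *Let $f$ be a polynomial map of degree at most $k$ from $\{0,1\}^L$ to a $d$-dimensional normed space, with image of diameter at most 1. Let $z^j$ have ones exactly in the coordinates greater than $j$. For a constant $C$ that depends only on $k$ and $d$,*

$$\text{(a)}\ \ \sum_j\|f(\mathbf 1)-f(\mathbf 1-e_j)\|\le C,\qquad\text{(b)}\ \ \sum_j\|f(z^{j-1})-f(z^j)\|\le C(1+\log L)^k.$$

## 4 Tracking at Work

We prove Theorem 2 by induction on the type. Throughout this section, fix $\tau=(k,r,r')$ with $k\ge1$ and assume that **all systems of smaller type are trackable**. The reductions may increase the number of states and the dimension of $V$.

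### 4.1 The Boolean Part

Call a system *full* if no $S_t(p,q)$ is empty. In a full system a path can be rerouted through any state at any time.

**Lemma 3.** *If the full systems of type $\tau$ are trackable, then so are all systems of type $\tau$.*

A layer either has a perfect matching or factors through fewer states. Stretches of layers with perfect matchings can be regrouped into layers that decompose into full components.

### 4.2 Coordinates That Never Change

If $r=0$, the coordinates in $V/V_2$ are constant along each path. New points can then be sorted into slices, and old slices can be merged when the spread has grown.

**Lemma 4.** *If $r=0$, the full systems of type $\tau$ are trackable.*

### 4.3 Coordinates That Accumulate

Let $r>0$. Fix a functional $\ell$ that vanishes on $V_2$ but not on $W$. Each label $g$ adds the constant $\ell(g):=\ell(b)$ to $\ell$. The *mass* $\mu_t$ of layer $t$ is the largest $|\ell(g)|$ among its labels.

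Fix a state $c$. Call a full system *normal* if $\mathrm{id}\in S_t(c,q)$ for all $t$ and $q$. Every full system can be made normal online. Choose $g_t(q)\in S_t(c,q)$, put $\gamma_0(q)=\mathrm{id}$ and $\gamma_t(q)=g_t(q)\gamma_{t-1}(c)$, and change coordinates by $\gamma_t(q)^{-1}$ in state $q$ at time $t$.

A normal system is *calm* if $X_0(c)$ contains two given points $x^+,x^-$ with

$$v:=x^+-x^-\in W\qquad\text{and}\qquad\sum_t\mu_t\le6\,\ell(v).$$

In a calm system, all future uncertainty in $\ell$ is comparable to what is present at the start.

**Lemma 5.** *If $r>0$, the calm systems of any type $(k,r,r'')$ are trackable.*

For $k\ge2$ we hold back the increments of $\ell$ and release them boundedly often. For $k=1$ we show that the relevant sets are almost convex, and reconstruct them from boundedly many projections.

**Lemma 6.** *If $r>0$, the full systems of type $\tau$ are trackable.*

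Here time is divided into epochs in which the total mass doubles. Lemma 5 handles any bounded number of epochs. After each such stretch, the running total of $\ell$ is rounded to boundedly many values and stored in the state.

*Proof of Theorem 2.* The types are well ordered. If $k=0$, then $V=0$, and one bit per state suffices. For $k\ge1$, Lemma 4 or Lemma 6 handles the full systems, and Lemma 3 handles the rest. ∎

## 5 Limits of Constant Memory

Neither the tolerance nor one of the two conditions of Definition 1 can simply be removed.

**Theorem 3.** *Let $b$ be a Boolean input, $u$ a real input, and $\Lambda$ a $3\times3$ matrix of real inputs.*

1. *The cascade $x:=x[-1|0]+ite(b,u,0)$ has no 0-perfect constant-memory monitor.*
2. *If the stream $hit:=(x[-1|0]=u)$ is added, which violates only (C1), then there is no ε-perfect constant-memory monitor for any ε.*
3. *The specification $w:=ite(b,\ \Lambda\, w[-1|e_1],\ w[-1|e_1])$, which violates only (C2), has no ε-perfect constant-memory monitor for any ε.*

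*All three statements hold even if the real inputs are read exactly.*

These statements cover all semialgebraic monitors, whether or not their states are formulas. They do not classify individual specifications.

## 6 Conclusion

For cascades under bounded readings, Booleans and polynomial arithmetic can be combined in constant memory at an arbitrarily small relative loss. Some loss is unavoidable, but it does not have to grow with the trace.

Our result is an existence theorem. The recursion produces very large constants, and we have not implemented it. It remains to find practical constants, to bound the numerical precision required, and to determine which specifications outside Definition 1 admit almost perfect monitors. Accumulators with uncertain resets are a natural first case.

## A Missing Proofs

Throughout, $\delta$ is small. Constants in $O(\cdot)$ may depend on the given specification or on the spaces and the number of states of the given system. They never depend on $\delta$, the time or the input. "Bounded" quantities may also depend on $\delta$ and on the size bound for layers.

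We often use the following consequence of Definition 3. The linear part of any composed label from $p$ at time $s$ to $q$ at time $t$ maps $D(X_s(p))$ into $D(X_t(q))$.

### Proof of Lemma 1

Write $z_i'-z_i=\delta(a_i-b_i)$ with $a_i,b_i$ in the closed convex hull of $K_i$. Let $\theta$ have spread $w$ on $K$, and put

$$P(\alpha,\beta)=\theta f\big((z_i+\alpha(a_i-z_i)+\beta(b_i-z_i))_i\big)-\theta f(z).$$

This polynomial has degree at most $k$ and vanishes at the origin. By multi-affinity, $|P|\le w$ on the triangle $\alpha,\beta\ge0$, $\alpha+\beta\le1$. All norms on the polynomials of degree at most $k$ in two variables are equivalent. So the coefficients of $P$ are at most a constant times $w$, and $|P(\delta,-\delta)|\le C\delta w$. This holds for every $\theta$, which proves the claim. ∎

### Proof of Lemma 2

By (P4) we may assume that $f$ is real-valued. Take $f$ multilinear and subtract $f(0)$. Then $|f|\le1$ on $[0,1]^L$.

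Restricting $f$ to segments from the origin shows that its homogeneous parts $f_p$ are bounded there by a constant. By polarization, so are the symmetric $p$-linear forms $F_p$ with $F_p(z,\dots,z)=f_p(z)$. Splitting each argument into four nonnegative parts extends the bound to complex vectors with entries of modulus at most 1.

We have $\partial_jf(z)=\sum_p pF_p(e_j,z,\dots,z)$. For any vector $s$ of signs, the sum

$$\sum_js_j\,\partial_jf(\mathbf 1)=\sum_p pF_p(s,\mathbf 1,\dots,\mathbf 1)$$

is therefore bounded by a constant. This proves (a).

For (b), put $\chi_\omega=(e^{i\omega j})_{j\le L}$ and $\kappa(\omega)=\frac1{2\pi}\sum_{h=1}^Le^{-i\omega h}$. Then

$$z^j=\int_{-\pi}^{\pi}\kappa(\omega)e^{-i\omega j}\chi_\omega\,d\omega,\qquad\int_{-\pi}^{\pi}|\kappa|=O(1+\log L).$$

Hence $\sum_js_jF_p(e_j,z^j,\dots,z^j)$ equals

$$\int F_p\big(s\cdot\chi_{-\omega_1-\dots-\omega_{p-1}},\chi_{\omega_1},\dots,\chi_{\omega_{p-1}}\big)\prod_h\kappa(\omega_h)\,d\omega_h,$$

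where the dot is the entrywise product. This is $O((1+\log L)^{p-1})$. Since $f(z^{j-1})-f(z^j)=\partial_jf(z^j)$, part (b) follows. ∎

### Proof of Lemma 3

The *support* of a layer is the set of pairs $(p,q)$ with $S_t(p,q)\ne\emptyset$. Each of the following steps is proved for all types up to $\tau$ at once. Each therefore applies to $\widetilde V$ too, and so provides approximate summaries.

*Step 1: all supports equal one preorder $\rho$.* Treat the equivalence classes of $\rho$ in topological order. Each class is a full system, if the values arriving from earlier classes are added to its new points. Compute these values from the outputs of the earlier trackers. This nests at most $n$ approximations, so (P1) and (P2) apply.

*Step 2: all supports are reflexive and contained in a preorder $\rho$.* Use induction on $|\rho|$. End a block as soon as the union of its supports has transitive closure $\rho$.

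Without its last layer, a block is empty or has all its supports in some preorder $\rho'\subsetneq\rho$. Run the algorithms for all these $\rho'$ in parallel, and drop each one when it no longer applies. This gives an approximate summary of the current block at all times.

By reflexivity, the support of a block contains the supports of its layers. So any $n$ consecutive blocks together have support exactly $\rho$. Pass these groups to Step 1, and apply the summaries of the pending blocks to its output. Lemma 1 bounds the error.

*Step 3: arbitrary supports.* Use induction on $n$, the case $n=0$ being trivial. If a support contains a perfect matching, rename the target states so that the support becomes reflexive. Step 2 summarizes every stretch of such layers.

Otherwise, by König's theorem, there are a set $Z$ of source states and a set $Z'$ of target states that together meet every pair in the support, with $|Z|+|Z'|<n$. The layer then factors exactly into two layers through the disjoint union of $Z$ and $Z'$:

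- A pair with $p\in Z$ takes the identity to the middle state $p$, and then its label.
- Any other pair takes its label to the middle state $q\in Z'$, and then the identity.

The new points belong to the second of the two layers.

Between two consecutive middle positions lie two such half layers and one stretch with perfect matchings. Their combined summary is a layer on fewer than $n$ states. Pass these layers to the tracker for $n-1$ states, whose initial sets come from the part before the first middle position. Apply the pending summary to its output. Lemma 1 again bounds the error. ∎

### Proof of Lemma 4

Here $W=V_2$. If $V=W$, delete the first step of the filtration. This lowers $k$.

Otherwise choose $\ell\ne0$ that vanishes on $W$. All labels preserve $\ell$. A system confined to a slice $\ell=a$ becomes, after a translation, a system on $\ker\ell$ of type $(k,0,r'-1)$. It is therefore trackable.

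Postpone all new points by one layer, applying that layer to them exactly, and add the newest points to the output separately. By fullness, $\ell(X_t(q))$ is now independent of $q$. After a translation we may assume that it contains 0 once it is nonempty. Its spread $R_t$ is nondecreasing. For each state, maintain points of $X_t(q)$ with maximal and minimal $\ell$. Their difference $v_t(q)\in D(X_t(q))$ satisfies $\ell(v_t(q))=R_t$.

Start a new epoch whenever $R_t$ exceeds twice its value $R$ at the start of the current epoch. Move each new point along $v_t(q)$ so that its $\ell$-value is rounded towards 0 to a multiple of $\delta R$. The move is at most $\delta v_t(q)$, and none is needed if $R=0$. An epoch uses $O(1/\delta)$ slices. Each slice gets its own tracker, which continues to receive all labels.

Retire these trackers $\lceil\log_2(2/\delta)\rceil$ epochs later, when $R_t\ge2R/\delta$. Their output points satisfy $|\ell|\le2R$, so a move of at most $\delta v_t(q)$ brings them to $\ell=0$. Hand them over as new points to one permanent tracker for that slice.

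Only boundedly many trackers run at any time. Each path undergoes at most two moves and two approximations of precision $\delta$. Each of these four changes lies in $O(\delta)D(X_s(p))$, where $s$ and $p$ are the time and state at which it happens. Hence the union of all outputs is an $O(\delta)$-approximation of $X_t(q)$. ∎

### Two Tools for Normal Systems

**Lemma 7.** *In a normal system, the spread of $\ell$ on $S_{(s,t]}(c,q)$ is at least $\frac13\sum_{u=s+2}^{t-1}\mu_u$. The same holds for every functional that vanishes on $V_2$, with its own masses.*

*Proof.* Let $g\in S_u(p,p')$ attain $\mu_u$. On the layers $u-1$ and $u$, compare the route $c\to p\to p'$ with labels $\mathrm{id},g$ and the route $c\to c\to p'$ with labels $\mathrm{id},\mathrm{id}$. Continue both by the same label to $c$, or to $q$ if $u+1=t$. Their $\ell$-values differ by $\mu_u$ in absolute value. For all $u$ in one residue class modulo 3, these choices can be made independently, with identity labels in between. Take the class of largest mass. ∎

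**Switching.** Given a path, we may *switch off* a set of times. At these times the state becomes $c$. A layer that leaves an off time gets the label $\mathrm{id}$. A layer from an on time to an off time gets a fixed available label. All other labels are kept.

Suppose that disjoint time intervals are switched by bits $z_1,\dots,z_L$, where 1 means on. Each label depends on at most two bits. So the composed label is a polynomial of degree at most $2k$ in $z$.

### Proof of Lemma 5

If $\ell(v)=0$, all masses vanish. We can then replace $W$ by $W\cap\ker\ell$, which lowers $r$. Otherwise scale $\ell$ so that $\ell(v)=1$. The total mass is then at most 6.

**Case $k\ge2$.** Cut time greedily into $O(1/\delta)$ pieces, each of which is a single layer or has mass at most $\delta$. Single layers are applied exactly. In the other pieces, work in $V\oplus\mathbb R$ and replace each label $g$ by

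$$(x,y)\mapsto\big(g(x)-\ell(g)v,\ y+\ell(g)\big).$$

Points enter with $y=0$. They are read out as $x+yv$, both for the output and at the end of the piece.

Add the new coordinate to all of $V_1,\dots,V_k$, and replace $W$ by $(W\cap\ker\ell)\oplus\mathbb R$. Since $k\ge2$, this lowers $r$. A chain of $O(1/\delta)$ trackers therefore follows the modified process with any desired precision. It remains to compare this process with the true one.

Take a path with labels $g_i$ that ends in $q$ at time $t$. Let $P_i$ be the linear part of $g_t\cdots g_{i+1}$. Let $\bar\imath$ be the end of the piece containing $i$, or $t$ if that piece is unfinished. The true value minus the modified value is

$$\sum_i\ell(g_i)\,(P_i-P_{\bar\imath})\,v.$$

Use the norm of $D(X_t(q))$. In each piece pick an index $i$ that maximizes $\|(P_i-P_{\bar\imath})v\|$. List these indices and the ends of their pieces as $1\le s_1<\dots<s_L\le t$, where $L=O(1/\delta)$. The displayed sum has norm at most

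$$\delta\sum_{j<L}\|P_{s_j}v-P_{s_{j+1}}v\|.$$

Let bit $z_j$ switch the times in $[s_j,s_{j+1})$. Let all times from 0 to $s_1-1$ be off, and all times from $s_L$ be on. Define $f(z)$ by applying the linear part of the switched path to $v$.

This is the difference between the values obtained from $x^+$ and from $x^-$, so $f(z)\in D(X_t(q))$. Moreover $f(z^{j-1})=P_{s_j}v$. By Lemma 2(b), the error is $O(\delta\log^{2k}(1/\delta))$, which tends to 0 with $\delta$.

**Case $k=1$.** The labels are translations by vectors $b\in W$. Put $\pi(b)=b-\ell(b)v$. Let $E_u$ be the convex hull of the labels of layer $u$ and their negatives. For an interval $I$ put

$$\mu_I=\sum_{u\in I}\mu_u,\qquad\Pi_I=\sum_{u\in I}\pi(E_u),\qquad G_I=\mu_I[-v,v]+\Pi_I.$$

Then $S_I(p,q)\subseteq G_I$. We apply layer 1 and the newest layer $t$ exactly, and put $F=[-v,v]+G_{(1,t-1]}$.

Lemma 7, applied to all functionals, gives $\sum_{u=2}^{t-1}E_u\subseteq3D(X_t(q))$. Also $v\in D(X_t(q))$. Hence $F\subseteq O(1)D(X_t(q))$, and errors in $O(\delta)F$ are acceptable.

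*A bounded partition.* We maintain a partition of $(1,t-1]$ into intervals that are single layers or are *small*, meaning $G_I\subseteq\delta F$. As $F$ only grows, small intervals stay small. New layers are appended as singletons, and neighbours may be merged.

Any auxiliary tracker can be made available on all unions of consecutive intervals. Run one copy from each left endpoint and record its output at each right endpoint. Discard copies and records when their endpoints disappear.

In particular, the one-state system with labels $\pm\pi(b)$ has smaller $r$. By (P2) it yields symmetric polytopes with $\Pi_I\subseteq\widehat\Pi_I\subseteq2\Pi_I$. These give corresponding approximations $\widehat G_I$ and $\widehat F$. Merge neighbours $I,I'$ whenever $\widehat G_{I\cup I'}\subseteq\frac\delta2\widehat F$. The merged interval is small, and the test succeeds whenever $G_{I\cup I'}\subseteq\frac\delta4F$.

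By (P4) for $\|\cdot\|_F$, we have $G_J\subseteq\lambda_JF$ with $\lambda_J=\sum_ih_{G_J}(\theta_i)$. Over disjoint intervals $J$, these numbers sum to at most $\dim V$. So when no merge is possible, there are only $O(1/\delta)$ intervals.

*Reduction to a support function.* Fix the interval in which a path starts, or that it starts by time 1. Fix also its states at all later endpoints. There are boundedly many such choices. For each of them, the values at time $t-1$ form the Minkowski sum of a start set, of explicitly known single layers, and of

$$\Sigma=\sum_JS_J(p_J,q_J),$$

where $J$ ranges over the later intervals that are not single layers.

The start set is known explicitly, or it is $T_I(p)$ for a small interval $I$. In the second case, replace each label $b$ by $\pi(b)$. This moves values by elements of $\delta F$ and lowers $r$, so the start set can be approximated.

It remains to approximate $\Sigma\subseteq F$. The Shapley–Folkman lemma [15] states that a point in the convex hull of a Minkowski sum in $\mathbb R^d$ is a sum of points from the convex hulls of the summands, all but at most $d$ of which lie in the summands themselves. Hence

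$$\operatorname{conv}\Sigma\subseteq\Sigma+O(\delta)F.$$

It therefore suffices to define, from the stored data, a function $\hat h$ with $|\hat h-h_\Sigma|\le C\delta h_F$ for a constant $C$. Given $\hat h$, take a $\delta$-net of $\widehat F$ in its own norm and keep the points $y$ with

$$\theta(y)\le\hat h(\theta)+(C+1)\delta\,h_{\widehat F}(\theta)\quad\text{for all }\theta.$$

Every point of $\Sigma$ is within $O(\delta)F$ of a kept point, and conversely.

*Estimating the support function.* Consider $J=(s,s']$. Let $P=\widehat\Pi_{(1,s]}$, which is known when $J$ begins. Choose a $\delta$-net of $\delta^{-1}P$ for the norm $\|\cdot\|_P$. For each $\beta$ in this net, track $S_J$ with precision $\delta$ after replacing every label $b$ by

$$\pi(b)+\ell(b)\beta\ \in\ W\cap\ker\ell.$$

These systems have smaller $r$. In addition, compute the exact maximum and minimum of $\ell$ on each $S_J(p,q)$ by dynamic programming.

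Given $\theta$, we estimate the term of $J$ in $h_\Sigma(\theta)$ as follows.

- Suppose $h_P(\theta)\ge\delta|\theta(v)|$. Then $\theta$ takes the value $\theta(v)$ on $\delta^{-1}P$. So some $\beta$ in the net has $|\theta(\beta)-\theta(v)|\le\delta h_P(\theta)\le2\delta h_F(\theta)$. Use the tracker for this $\beta$. Replacing the labels changes $\theta$ by at most $2\delta\mu_Jh_F(\theta)$, and the tracker adds an error of $O(\delta)(h_{G_J}(\theta)+\mu_Jh_F(\theta))$. Over all $J$, these errors sum to $O(\delta)h_F(\theta)$.

- Otherwise use the maximum of $\theta(v)\ell$ on $S_J(p_J,q_J)$. The error is at most $h_{\Pi_J}(\theta)$. The last interval of this kind is small, so it contributes at most $\delta h_F(\theta)$. With $P$ taken from that last interval, all earlier ones together contribute at most $h_P(\theta)<\delta|\theta(v)|\le\delta h_F(\theta)$.

The sum of these estimates is the required $\hat h(\theta)$. ∎

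### Proof of Lemma 6

Make the system normal. All sets are empty until the first new point arrives. One layer later, $X(c)$ contains a point $x_0$, and after another layer every $X(q)$ contains $x_0$. Keep the sets exactly until then and restart the clock. Now $X_0$ consists of $x_0$ in state $c$, layer 1 has only identity labels, and $T_1$ holds the stored sets. Thus $\mu_1=0$, and $x_0\in X_t(c)$ for all $t$.

Put $\sigma_t=\mu_1+\dots+\mu_t$. Let $t_j=0$ for $j\le0$. For $j\ge0$, let $t_{j+1}$ be the first time $t$ with $\sigma_t>2\sigma_{t_j}$. The intervals $(t_j,t_{j+1}]$ are the *epochs*. The last epoch may be infinite.

**Step 1: boundedly many epochs.** Consider any system with these labels, on $V$ or on $\widetilde V$, and a known point $x\in X_{t_j}(c)$ with $j\ge-2$. We claim that, for any fixed number of epochs after $t_{j+2}$, we can track sets $Y_t(q)\subseteq X_t(q)$ that contain

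- the values of all paths that start at time $t_{j+2}$ or later, and
- the values obtained from $x$ in state $c$ at time $t_{j+2}$.

Let $Y$ be generated by these starting points and by some additional ones. For each $i\ge j+2$, compute by dynamic programming the elements $g_i^\pm\in S_{(t_j,t_i+1]}(c,c)$ with extreme $\ell$. Add $g_i^\pm(x)$ as new points in state $c$ at time $t_i+1$. These points belong to $X$, and their difference lies in $W$, or in $\widetilde W$ for a system on $\widetilde V$. By Lemma 7, their $\ell$-values differ by at least

$$\tfrac13(\sigma_{t_i}-\sigma_{t_j+1})\ \ge\ \tfrac16\sigma_{t_i}.$$

The layers $t_i+2,\dots,t_{i+1}-1$ have total mass at most $\sigma_{t_i}$, so they form a calm system. Use Lemma 5 on these stretches, and apply the layers $t_i$ and $t_i+1$ exactly. The chain of approximations has bounded length, which proves the claim.

**Step 2: cuts.** Put $L=\lceil1/\delta\rceil+1$ and group the epochs into *windows* $(t_i,t_{i+3L}]$, for $i=0,3L,6L,\dots$. The *candidates* of such a window are $j=i+3,i+6,\dots,i+3(L-1)$. A path has a *cut* at $j$ if it stays in $c$ with identity labels from time $t_j$ to time $t_{j+2}$.

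Let a path traverse a window $I$ from $p$ to $p'$. Switch the disjoint intervals $[t_j,t_{j+2}]$ by one bit each. This leaves the states at both ends of $I$ unchanged. By Lemma 2(a), switching off a suitable one of them changes the composed label by an element of $O(\delta)D(S_I(p,p'))$.

Do this in every window that the path traverses completely. By Lemma 1, every point of $X_t(q)$ is within $O(\delta)D(X_t(q))$ of the value of a path that has a chosen cut in each such window. We call these paths *regular*. The positions of the cuts depend on the path.

A regular path may traverse no window completely. Otherwise, split it at the times $t_j$ of its chosen cuts into a *head*, a sequence of *edges* and a *tail*. Each of these parts lies within two consecutive windows, as does a path that traverses none. We run Step 1 with precision $\delta$ in two ways.

- On $V$, with $x=x_0$ and with $t_{j+2}$ equal to the start of a window, for two windows. The sets $Y$ are subsets of $X$. They contain the heads and the values of the paths that traverse no window.
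- On $\widetilde V$, from the identity in state $c$ at time $t_j$, for each candidate $j$, until the end of the next window. The sets $Y_t(q)$ are subsets of $S_{(t_j,t]}(c,q)$. They contain the edges and tails that begin with a cut at $j$.

Only boundedly many of these algorithms are active at any time.

**Step 3: a system of smaller type.** Let $\omega_t$ be the spread of $\ell$ on $S_{(0,t]}(c,c)$. Take candidates $j$ and $j'$ in consecutive windows, and let $w$ be the spread of $\ell$ on $S_{(t_j,t_{j'}]}(c,c)$. Both spreads are computed exactly, together with elements $g^+,g^-$ that attain $w$.

Switching off all times up to $t_j$ changes $\ell$ by at most $\sigma_{t_j+1}$. Lemma 7 gives

$$w\ \ge\ \tfrac13(\sigma_{t_{j'}-1}-\sigma_{t_j+1})\ \ge\ \tfrac13\sigma_{t_j+1}\ >\ 0.$$

Therefore

$$\omega_{t_{j'}}\ \le\ w+2\sigma_{t_j+1}\ \le\ 7w.$$

We build an *outer* system with one layer for each completed window. Its states are pairs $(j,a)$, where $j$ is a candidate of that window and $a$ is a multiple of $\delta\omega_{t_j}$ with $|a|\le2\omega_{t_j}$. The approximate heads that end at $t_j$ are its new points in state $(j,0)$.

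Let $g$ be an approximate edge from $j$ to $j'$, and let $(j,a)$ be a state. Choose $|\lambda|\le7\delta$ such that $g'=g+\lambda(g^+-g^-)$ makes

$$a'=a+\ell(g')$$

a multiple of $\delta\omega_{t_{j'}}$. Use $g'$ as a label from $(j,a)$ to $(j',a')$, provided $|a'|\le2\omega_{t_{j'}}$.

No outer path violates this proviso. Along such a path, $a'$ is the sum of $\ell$ over its edges. For the corresponding true edges, this sum has absolute value at most $\omega_{t_{j'}}$. Approximation and rounding change it by at most $8\delta\sum w\le8\delta\omega_{t_{j'}}$.

Choose $e\in W$ with $\ell(e)=1$, and use the coordinates $x-ae$ in state $(j,a)$. The translation part of the label above becomes $g'(ae)-a'e$, which lies in $W\cap\ker\ell$. So the outer system has type $(k,r-1,r'+1)$ and is trackable.

**Step 4: the output.** Apply the approximate tails to the sets of the outer system, and add the approximate values of the recent paths from Step 2. Call the result $Z_t(q)$.

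Each point of $Z_t(q)$ arises from a true path by changing each of its parts by $O(\delta)D(\cdot)$ of the corresponding set $X_s(p)$ or $S_I(c,p)$. Conversely, every regular path has such a perturbation in $Z_t(q)$. By Lemma 1 and Step 2,

$$Z_t(q)\approx_{O(\delta)}X_t(q).$$

Using the tracker of the outer system in place of its exact sets adds one more approximation. ∎

### Proof of Theorem 1

Copy the real inputs into a first group of output streams, with matrix 0.

*Sampling the readings.* For Boolean valuations $q'$ and $q$, let $U_t(q',q)$ be the set of real input vectors for which $q$ can follow $q'$ under the reading and the assumptions at time $t$. By (C1), this set does not depend on earlier real values. It is bounded, and it is defined by a fixed formula in the reading.

For a fixed Boolean run, the inputs thus range independently over these sets. By (C2), the real streams are then polynomials in all past and present inputs, of total degree at most a constant $\Delta$. Let $\phi(u)$ list the nonconstant monomials of degree at most $\Delta$ in the inputs of one instant. The streams are multi-affine of degree at most $\Delta$ in the vectors $\phi(u_s)$.

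By (P3), choose a subset $U'$ of each $U=U_t(q',q)$, of bounded size, with $\phi(U')\approx_\delta\phi(U)$. By Lemma 1 and (P1), restricting the inputs to these samples gives an $O(\delta)$-approximation of $K_t(q)$. Each instant now offers boundedly many *moves*, each consisting of $q'$, $q$ and a sample.

*Removing nilpotent parts.* Decompose each $A_i$ into an invertible and a nilpotent block. Let $x_i$ be the part of $y_i$ in the invertible block, and let $B_i$ be that block.

We claim that, for every fixed $h$ and all large enough $t$, the value $y_i(t-h)$ is a polynomial of bounded degree in $x_1(t),\dots,x_i(t)$, with coefficients determined by boundedly many recent moves. Use induction on $i$. The recent values of $p_i$ are such polynomials in $x_1(t),\dots,x_{i-1}(t)$. The nilpotent part of $y_i$ is a linear function of boundedly many of these values. The invertible part is obtained by running its recurrence backwards from $x_i(t)$. This proves the claim.

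So there is a constant $h_0$ such that, for $t\ge h_0$ and given the last $h_0$ moves, all real streams are polynomials in $x(t)$. Given also the next move,

$$x_i(t+1)=B_i\,x_i(t)+P_i\big(x_1(t),\dots,x_{i-1}(t)\big).$$

All these polynomials have degree at most some constant $\Delta'$. Take the sequences of the last $h_0$ moves as states, and treat the instants up to $h_0$ exactly.

*Linearization.* Store the matrices $B_i^t$ and use the coordinates $B_i^{-t}x_i(t)$. This replaces each $B_i$ by the identity. Give the variables of group $i$ the weight $(\Delta'+1)^i$. A move then maps each monomial to itself plus monomials of smaller weight.

Let $V=W$ have one coordinate for each nonconstant monomial of weight at most $k$. Choose $k$ so large that, in each state, all real streams are affine functions on $V$. Let $V_j$ be the subspace on which the coordinates of weight less than $j$ vanish. The moves now act as labels.

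Theorem 2, (P1) and (P2) give sets $M\approx_\eta K_t(q)$ of bounded size, where $\eta=\min(\varepsilon,1)/4$. By (P2),

$$K_t(q)\ \subseteq\ M+2\eta D(M)\ \subseteq\ K_t(q)+4\eta D(K_t(q)).$$

The monitor outputs the middle set. ∎

### Proof of Theorem 3

Suppose that a monitor with $N$ registers exists, and put $m=N+1$.

*Parts 1 and 2.* For $i=1,\dots,m$, read $b={?}$ and $u=a_i\in(3^i,3^i+1)$. The possible values of $x$ are the subset sums of $a$. They determine $a$, because $a_i$ is the least subset sum above $a_1+\dots+a_{i-1}$.

The register contents are a semialgebraic function of $a$. No such function from an open subset of $\mathbb R^{N+1}$ to $\mathbb R^N$ is injective [16]. So two different sets of subset sums lead to the same contents. This proves part 1.

For part 2, next read a value of $u$ that lies in only one of the two sets. Then $hit=tt$ is possible after exactly one of the two traces. An ε-perfect monitor would have to distinguish them.

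*Part 3.* Write $w=(z,x,y)$. A *round* has parameters $a\in(0,\frac12)^m$ and $j\in\{1,\dots,m\}$. In its steps $i=1,\dots,m$ it reads

$$\Lambda(z,x,y)=\big(z,\ iz,\ (a_i-i^2)z\big),$$

with $b=tt$ for $i=1$ and $b={?}$ otherwise. In a final step it reads $b=tt$ and

$$\Lambda(z,x,y)=\big((m^2-j^2)z+2jx+y,\ 0,\ 0\big).$$

The round multiplies $z$ by one of the positive numbers $m^2+a_i-(i-j)^2$, and every $i$ is possible. So it multiplies the largest possible value $Z$ of $z$ by $m^2+a_j$. The upper bound on $z$ given by an ε-perfect monitor lies in $[Z,(1+\varepsilon)Z]$.

Let $H(\xi,a)$ be the register contents after the first $m$ steps of a round that starts with contents $\xi$. We claim that there is $\rho>0$ such that, for every $\xi$, the map $H(\xi,\cdot)$ is continuous on some closed ball of radius $\rho$ inside $(0,\frac12)^m$.

By cell decomposition [16], there are finitely many polynomials in $(\xi,a)$ such that $H$ is continuous on every set where their signs are constant. For fixed $\xi$, multiply those that do not vanish identically in $a$. The product is a nonzero polynomial of bounded degree, and $H(\xi,\cdot)$ is continuous on any ball that avoids its zeros.

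Every nonzero polynomial has no zero on some closed ball inside the cube, and the same ball serves all nearby polynomials. The normalized polynomials of bounded degree form a compact set. So finitely many balls suffice, which proves the claim.

By the Borsuk–Ulam theorem, two antipodal points $a,a'$ on the boundary of this ball satisfy $H(\xi,a)=H(\xi,a')$. After exchanging them if necessary, some coordinate has $a_j-a_j'\ge2\rho/\sqrt m$.

We now build two traces that have equal register contents after every round. In each round, give $(a,j)$ to the first trace and $(a',j)$ to the second. The ratio of their values $Z$ grows each time by a factor of at least

$$1+\frac{2\rho}{\sqrt m\,(m^2+1)}.$$

It eventually exceeds $1+\varepsilon$, although the monitor gives the same output on both traces. This is a contradiction. ∎
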